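# A short proof of the approximation guarantee for path following in $\ell_2$-regularized M-estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning a regularized M-estimator requires its solution path, which is usually approximated by solving inexactly on a grid and interpolating. For the $\ell_2$ penalty and any differentiable convex loss, Zhu and Liu [2023] designed an adaptive grid and a stopping criterion. They proved that the resulting path has uniform suboptimality $\mathcal O(\epsilon)$ and uses $\mathcal O(\epsilon^{-1/2})$ grid points. We give a short, self-contained proof of both statements, for the same algorithm and under the same assumptions, with explicit constants. One inequality compares two inexact solutions directly. It removes the need to analyze the exact path or to bound the ratio of consecutive step sizes from below. Finite termination and the grid size then follow together from examining a single step.

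## 1 Introduction

A regularized M-estimator has the form

$$
\arg\min_\theta\; L_n(\theta)+\lambda p(\theta), \tag{1}
$$

with an empirical loss $L_n$, a penalty $p$ and a tuning parameter $\lambda$. As $\lambda$ varies, the estimator traces out a solution path. A path following algorithm approximates this curve from finitely many inexact solutions, so it must decide where to compute them and to what precision.

For $p(\theta)=\|\theta\|_2^2/2$, Zhu and Liu [2023] gave rules for both decisions that work with any solver. Their main theorem (Theorem 3 there) says that the procedure terminates with a path that is uniformly $\mathcal O(\epsilon)$-suboptimal. Its companion (Theorem 4 there) bounds the number of grid points by $\mathcal O(\epsilon^{-1/2})$.

The original proof has several stages. Three local error bounds are merged into a global one, assuming that each step is at least half as long as its predecessor. That assumption is then verified for the algorithm, using monotonicity properties of the exact path, a two-sided comparison of iterates with exact solutions, and numerical estimates. Termination is proved separately by contradiction. The grid size requires a further induction and a lemma on an auxiliary recursion.

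We replace these stages with three observations.

1. **Inexact solutions can be compared with each other.** The stopping criterion implies a relative error of at most $1/3$. Strong convexity then gives the norm bounds we need in a few lines (Lemma S1).
2. **Step ratios need no lower bound.** The tolerance at a grid point is set by the step arriving there. The original proof bounds it in terms of the step leaving that point, and so must relate the two steps. We bound it by the rule that chose the arriving step. One gradient estimate then covers the first interval, the later intervals and the part of the path beyond the grid.
3. **One step controls the grid size.** Suitably weighted, the step sizes sum to less than $3$. The smallest weighted step cannot come from the doubling rule, and each of the other rules bounds it from below.

Exact path algorithms are available when the path is piecewise linear [Efron et al., 2004, Rosset and Zhu, 2007]. Approximate paths with $\mathcal O(\epsilon^{-1/2})$ pieces were obtained by Mairal and Yu [2012] for the Lasso, by Giesen et al. [2012] for concavely parameterized problems, and by Ndiaye et al. [2019] through duality gaps. Zhu and Liu [2021] and Liu and Grigas [2023] analyze particular update schemes under additional smoothness.

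The closest work is that of Zhu and Liu [2021, 2023], and the 2023 paper contains the only earlier proof of these two theorems that we know of. We keep their basic estimate, which bounds suboptimality by the squared gradient at the two neighboring iterates. The weight $e^{-t/2}$ in our count also appears in their Lemma S3. Our lemma is an inexact version of the classical monotonicity of the $\ell_2$ path [see Zhu and Liu, 2021, Corollary 1]. Its hypothesis is a relative error condition from the theory of proximal point methods [Rockafellar, 1976, Solodov and Svaiter, 1999, Monteiro and Svaiter, 2013], in the form of Carmon et al. [2022, Definition 1]. No result from these papers is assumed below.

Section 2 describes the algorithm and states the two theorems. Section 3 records an extension to nondifferentiable losses, and Section 4 discusses the scope of the results. Complete proofs are in the supplementary material that follows the references.

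## 2 Path following algorithms

Let $L_n:\mathbb R^p\to\mathbb R$ be convex and differentiable, and write $\|\cdot\|$ for the $\ell_2$ norm. For $0\le t<\infty$, define

$$
F_t(\theta)=(e^t-1)L_n(\theta)+\tfrac12\|\theta\|^2,\qquad f_t=e^{-t}F_t,\qquad \theta(t)=\arg\min_\theta F_t(\theta). \tag{2}
$$

The path is sought on $[0,t_{\max}]$, where $0<t_{\max}\le\infty$. We put $f_\infty=L_n$. The condition $\|\theta(\infty)\|<\infty$ means that $L_n$ attains its minimum, and $\theta(\infty)$ is then the minimizer of least norm. Write

$$
G=\|\nabla L_n(\mathbf 0)\|,\qquad R=\|\theta(t_{\max})\|.
$$

We take $G>0$, as formula (3) below requires. If $G=0$, the path is identically zero and there is nothing to compute.

The scheme of Zhu and Liu [2023] starts from $t_0=0$ and $\theta_0=\mathbf 0$, and uses grid points $t_k=t_{k-1}+\alpha_k$. Its first step size is

$$
\alpha_1=\min\Big\{\alpha_{\max},\ \ln\Big(1+\frac{\sqrt\epsilon}{G}\Big)\Big\}. \tag{3}
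$$

With $\delta=(e^{\alpha_1}-1)G=\min\{\sqrt\epsilon,\,(e^{\alpha_{\max}}-1)G\}$, the later step sizes are

$$
\alpha_{k+1}=\min\Big\{\alpha_{\max},\ 2\alpha_k,\ \ln\Big(1+\frac{c_1\delta\,e^{t_k/2}(1-e^{-t_k})}{\|\theta_k\|}\Big)\Big\},\qquad k\ge1. \tag{4}
$$

At $t_k$, $k\ge1$, the solver may return any $\theta_k$ that meets the stopping criterion

$$
\|\nabla f_{t_k}(\theta_k)\|\le C_0\,\frac{e^{\alpha_k}-1}{e^{t_k}-1}\,\|\theta_k\|. \tag{5}
$$

Since $G>0$, this forces $\theta_k\neq\mathbf 0$, so (4) is well defined. The run ends at the first $N\ge1$ for which

$$
t_N\ge t_{\max}\quad\text{or}\quad \frac{c_2\,q_N}{e^{t_N}-1}\le\epsilon,\qquad\text{where } q_N=1-e^{-\max(\alpha_N,\;t_{\max}-t_N)}. \tag{6}
$$

---

**Algorithm 1** Path following [Zhu and Liu, 2023].

**Input:** $\epsilon>0$, $0\le C_0\le1/4$, $c_1\ge1$, $c_2>0$, $0<\alpha_{\max}\le1/5$, $t_{\max}\in(0,\infty]$.

1. For $k=1,2,\dots$, choose $\alpha_k$ by (3) or (4) and find $\theta_k$ satisfying (5). Stop when (6) holds with $N=k$.
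2. Return the path $\tilde\theta$ that is affine on each $[t_k,t_{k+1}]$ with $\tilde\theta(t_k)=\theta_k$, and equals $\theta_N$ for $t>t_N$.

---

Denote the approximation error at $t$ by $E(t)=f_t(\tilde\theta(t))-f_t(\theta(t))$. The following is Theorem 3 of Zhu and Liu [2023], with explicit constants.

**Theorem 1.** *Let $L_n$ be convex and differentiable, and let $t_{\max}<\infty$ or $\|\theta(t_{\max})\|<\infty$. For every $\epsilon>0$ and every choice of iterates satisfying (5), Algorithm 1 terminates, and*

$$
E(t)\le 6c_1^2\,\epsilon\quad\text{for } 0\le t\le t_N,\qquad\qquad E(t)\le\frac{30R^2}{c_2}\,\epsilon\quad\text{for } t_N<t\le t_{\max}. \tag{7}
$$

*In particular, $\sup_{0\le t\le t_{\max}}E(t)\lesssim\epsilon$.*

The constants depend on the same quantities as those implicit in the original proof. The loss enters only through $R$, and only when the run ends before reaching $t_{\max}$.

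The next result is an explicit form of Theorem 4 of Zhu and Liu [2023].

**Theorem 2.** *In the setting of Theorem 1, the number of grid points satisfies*

$$
N\le\max\Big\{\frac{12(G+R)}{\delta},\ \frac{3\sqrt{1+c_2/\epsilon}}{\alpha_{\max}}\Big\}. \tag{8}
$$

*Since $\delta=\sqrt\epsilon$ for all small $\epsilon$, we have $N=\mathcal O(\epsilon^{-1/2})$ as $\epsilon\to0$.*

## 3 Extensions to nondifferentiable loss functions

Zhu and Liu [2023] list nondifferentiable losses as a direction for further work. Our proof covers them unchanged, provided that the solver certifies its output with a subgradient.

**Corollary 1.** *Let $L_n:\mathbb R^p\to\mathbb R$ be convex and not minimized at $\mathbf 0$. Fix $v_0\in\partial L_n(\mathbf 0)$ and set $G=\|v_0\|$. In (5), replace $\nabla f_{t_k}(\theta_k)$ by $(1-e^{-t_k})v_k+e^{-t_k}\theta_k$ for some $v_k\in\partial L_n(\theta_k)$. Then Theorems 1 and 2 hold without differentiability.*

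## 4 Discussion

Both guarantees for Algorithm 1 follow from one comparison lemma and one gradient estimate. The intermediate bounds of Zhu and Liu [2023, Theorems 1 and 2] are bypassed rather than reproved, and we do not treat their separate scheme for nonconvex losses. We have not optimized the constants. As in the original work, the complexity bound counts grid points. The cost of meeting (5) at each point depends on the solver and on further properties of the loss.

# Supplementary Material

## S1 Preliminary results and a supporting lemma

For finite $t\ge0$ and all $x,y$, convexity of $L_n$ gives

$$
F_t(x)-F_t(y)\le\langle\nabla F_t(x),x-y\rangle-\tfrac12\|x-y\|^2\le\tfrac12\|\nabla F_t(x)\|^2. \tag{S1}
$$

Add the first inequality to its copy with $x$ and $y$ exchanged, and apply Cauchy–Schwarz. This yields

$$
\|x-y\|\le\|\nabla F_t(x)\|+\|\nabla F_t(y)\|. \tag{S2}
$$

For $0<t\le\infty$, put $s=e^t-1$, with $1/\infty=0$. Call $x$ a *rough solution at $t$*, with *slope* $r=\|x\|/s$, if

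$$
\|\nabla L_n(x)+x/s\|\le r/3.
$$

The exact solution $\theta(t)$ qualifies, because the left side vanishes.

**Lemma S1.** *Let $x$ be a rough solution at $t<\infty$ with slope $r$. Then $r\le2G$. If $x'$ is a rough solution at $t'\in(t,\infty]$ with slope $r'$, then*

$$
r'\le2r\qquad\text{and}\qquad\|x\|\le3\|x'\|.
$$

*Proof of Lemma S1.* By definition, $\|\nabla F_t(x)\|\le\|x\|/3$. Taking $y=\mathbf 0$ in (S2) gives $\|x\|\le\|x\|/3+sG$, so $r\le2G$.

Next, with $s'=e^{t'}-1>s$, the vector

$$
\nabla F_t(x')=s\big(\nabla L_n(x')+x'/s'\big)+(1-s/s')\,x'
$$

has norm at most $sr'/3+\|x'\|-sr'$. Hence (S2) gives

$$
\big|\,\|x\|-\|x'\|\,\big|\le\|x-x'\|\le\tfrac13\|x\|+\|x'\|-\tfrac23sr'.
$$

The two signs of the absolute value give $sr'\le2\|x\|=2sr$ and $\|x\|\le3\|x'\|$. ∎

We now apply the lemma to the iterates. Set $\Delta_0=0$, $r_0=G$, and

$$
\Delta_k=e^{t_k}-e^{t_{k-1}},\qquad r_k=\frac{\|\theta_k\|}{e^{t_k}-1}\qquad(k\ge1).
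$$

Multiplying (5) by $e^{t_k}$ and using $e^{1/5}<4/3$, we get

$$
\|\nabla F_{t_k}(\theta_k)\|\le C_0e^{\alpha_k}\Delta_kr_k\le\tfrac13\Delta_kr_k. \tag{S3}
$$

Since $\Delta_k\le e^{t_k}-1$, each $\theta_k$ with $k\ge1$ is a rough solution at $t_k$ with slope $r_k$. Lemma S1 therefore shows that, for all $k\ge0$,

$$
r_{k+1}\le2r_k,\qquad r_k\le2G,\qquad\text{and}\quad\|\theta_k\|\le3R\ \text{ if } t_k<t_{\max}. \tag{S4}
$$

Roughness also gives $\|\nabla L_n(\theta_k)\|\le\frac43r_k$. This bound and (S3) hold trivially for $k=0$. From $\nabla F_t=\nabla F_{t_k}+(e^t-e^{t_k})\nabla L_n$ we conclude that

$$
\|\nabla F_t(\theta_k)\|\le\Big(\tfrac13\Delta_k+\tfrac43\,|e^t-e^{t_k}|\Big)r_k\qquad(k\ge0,\ 0\le t<\infty). \tag{S5}
$$

Finally, $\Delta_1r_0=\delta$ by definition. For $k\ge1$, exponentiate (4), subtract $1$ and multiply by $e^{t_k}r_k$. Since $c_1\ge1$, in both cases

$$
\Delta_{k+1}r_k\le c_1\delta\,e^{t_k/2}. \tag{S6}
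$$

For $k\ge1$, equality holds when the logarithm attains the minimum in (4).

## S2 Proof of Theorem 1

Termination is shown in Section S3, independently of the error bounds.

Let $t\in[t_k,t_{k+1}]$ with $0\le k<N$, and put $b=c_1\delta e^{t/2}$. For $j\in\{k,k+1\}$, (S4) and (S6) give

$$
\Delta_jr_j\le2\Delta_jr_{j-1}\le2b,\qquad\qquad|e^t-e^{t_j}|\,r_j\le2\Delta_{k+1}r_k\le2b.
$$

When $j=0$, the first chain is replaced by $\Delta_0r_0=0$. Thus (S5) yields $\|\nabla F_t(\theta_j)\|\le\frac{10}3b$, and by (S1),

$$
f_t(\theta_j)-f_t(\theta(t))\le\tfrac12e^{-t}\big(\tfrac{10}3b\big)^2=\tfrac{50}9c_1^2\delta^2\le6c_1^2\epsilon.
$$

Since $f_t$ is convex, the same bound holds for the convex combination $\tilde\theta(t)$ of $\theta_k$ and $\theta_{k+1}$.

Now let $t_N<t\le t_{\max}$. The second alternative in (6) must hold, so $q_Nr_N\le\epsilon\|\theta_N\|/c_2\le3R\epsilon/c_2$ by (S4). For finite $t$, we have $e^{-t}\Delta_N\le1-e^{-\alpha_N}\le q_N$ and $e^{-t}(e^t-e^{t_N})\le q_N$. Multiplying (S5) by $e^{-t}$ gives

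$$
\|\nabla f_t(\theta_N)\|\le\tfrac53\,q_Nr_N\le5R\epsilon/c_2.
$$

If $t_{\max}=\infty$, this extends to $t=\infty$, because $\nabla f_t(\theta_N)\to\nabla L_n(\theta_N)$. By Lemma S1, both $\theta_N$ and $\theta(t)$ have norm at most $3R$. Convexity now gives

$$
E(t)\le\|\nabla f_t(\theta_N)\|\,\|\theta_N-\theta(t)\|\le30R^2\epsilon/c_2.\qquad\blacksquare
$$

## S3 Proof of Theorem 2

Suppose that the algorithm produces at least $m\ge1$ grid points. We show that $m$ is at most the right side of (8), which also proves termination.

For $0\le k<m$, the run has not ended at $t_k$, so $t_k<t_{\max}$. The failure of (6), together with $q_k\le1$ and (S4), gives

$$
e^{t_k}\le1+c_2/\epsilon,\qquad\qquad e^{t_k}r_k=r_k+\|\theta_k\|\le3(G+R). \tag{S7}
$$

Both bounds are immediate for $k=0$.

Define the weighted steps $w_k=\alpha_{k+1}e^{-t_k/2}>0$. Every step has length at most $1/5$, so

$$
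\sum_{k=0}^{m-1}w_k\le e^{1/10}\int_0^\infty e^{-u/2}\,du<3.
$$

Choose $k\in\{0,\dots,m-1\}$ with $w_k$ smallest. Then $m<3/w_k$. Consider which term of (3) or (4) determines $\alpha_{k+1}$.

- **Doubling.** If $k\ge1$ and $\alpha_{k+1}=2\alpha_k$, then $w_k=2e^{-\alpha_k/2}w_{k-1}>w_{k-1}$. The choice of $k$ excludes this.
- **The cap.** If $\alpha_{k+1}=\alpha_{\max}$, then $w_k\ge\alpha_{\max}/\sqrt{1+c_2/\epsilon}$ by (S7).
- **The logarithm.** Here $\Delta_{k+1}r_k\ge\delta e^{t_k/2}$, by equality in (S6) when $k\ge1$ and by $\Delta_1r_0=\delta$ when $k=0$. Using $e^\alpha-1\le\frac43\alpha$ on $[0,1/5]$ and (S7), we obtain
$$
\delta e^{t_k/2}\le(e^{\alpha_{k+1}}-1)\,e^{t_k}r_k\le4\alpha_{k+1}(G+R).
$$
Hence $w_k\ge\delta/\big(4(G+R)\big)$.

Substituting either lower bound into $m<3/w_k$ gives (8). ∎

## S4 Proof of Corollary 1

Read $\nabla L_n(\theta_k)$ as $v_k$ for $k\ge0$. For $t>0$, read $\nabla L_n(\theta(t))$ as $-\theta(t)/(e^t-1)$, which is a subgradient by optimality. Sections S1–S3 use these vectors only through the subgradient inequality, criterion (5) and linear identities, so every step remains valid. ∎
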